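# Sampling Chain Graph Models Uniformly Via Rapidly Mixing MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Peña (2007) proved that a Markov chain (MC) that adds or removes one or two edges at a time converges to the uniform distribution over the LWF chain graph models on $n$ labelled nodes, represented as largest chain graphs (LCGs). No rate of convergence was given. We prove that (i) one extra modification, which alters at most $n/2$ edges, all at one node, makes the MC mix in polynomial time from every initial state, and (ii) without it, the worst-case mixing time is $2^n$ up to polynomial factors. More generally, consider the MCs over LCGs that have the uniform stationary distribution and alter at most $k$ edges per transition, where $2\le k<n$. We prove that their best worst-case mixing time is $2^{n}/\sum_{j\le k}\binom{n-1}{j}$ up to factors polynomial in $n$. Hence, polynomial mixing is possible exactly when $k\ge n/2-O(\sqrt{n\log n})$. The exponents of the polynomials are not optimized.

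## 1 INTRODUCTION

A uniform sample of chain graph (CG) models tells us what a typical model looks like, for instance whether an undirected graph (UG) or a directed acyclic graph (DAG) could represent it too. To obtain such samples, (Peña 2007) runs a Markov chain (MC) over the largest chain graphs (LCGs), which are in one-to-one correspondence with the CG models. The theorem of that paper shows that the MC is irreducible, and so justifies the method in the limit. It does not say how many transitions are needed.

The method has since been applied to more nodes and to other interpretations of CGs (Peña 2013, Sonntag et al. 2015, Sonntag and Peña 2016), and (He et al. 2013) gives a related MC for sparse DAG models. The guarantees in these works are also asymptotic. Mixing times are bounded in (Bernstein and Tetali 2017) for an MC within a single equivalence class of DAGs, and that work points out obstacles to analyzing MCs that move between classes. Rapid mixing is proven in (Zhou and Chang 2021) for posterior distributions over sparse DAG models, under assumptions that make the posterior concentrate. We know of no published bound on the mixing time of an MC over LCGs.

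This paper strengthens irreducibility to rapid mixing. We add one modification to Peña's MC, which reorients the edges at a single node, and prove that the resulting MC mixes in polynomial time from every initial state. We also determine, up to polynomial factors, what is lost if a transition may alter only $k$ edges. Our MC, restricted in this way, is optimal up to such factors for every $k\ge2$. In particular, Peña's MC needs $2^{n\pm O(\log n)}$ transitions in the worst case.

Section 2 fixes the notation. Section 3 presents the MC and the upper bound, Section 4 the lower bound, and Section 5 the limitations. The upper bound is proven in the appendix.

## 2 PRELIMINARIES

Unless otherwise stated, graphs have the node set $V=[n]=\{1,\dots,n\}$ with $n\ge2$. Two nodes are joined by at most one edge, which is a *line* $a-b$ or an *arrow* $a\to b$. Nodes joined by a line are *neighbors*. The *boundary* $bd_G(x)$ consists of the parents and neighbors of $x$. We write $G[S]$ for the subgraph induced by $S$.

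A route is *descending* if each step follows a line or follows an arrow forwards. If there is such a route from $a$ to $b$, possibly with no steps, then $b$ is a *descendant* of $a$. A *directed cycle* is a closed descending route containing an arrow, and a CG is a graph without one. The *components* of a CG are the connected components formed by its lines. The *parent set* of a component consists of the parents of its nodes. A component with no parents is a *source*, and $src(G)$ is the union of the sources of $G$. A *complex* is an induced path $a\to q_1-\dots-q_m\leftarrow b$ with $m\ge1$.

We use the LWF interpretation of CGs (Lauritzen 1996). An arrow $u\to w$ *covers* an arrow $p\to q$ if $p$ is a descendant of $u$ and $w$ is a descendant of $q$. We borrow two results on LCGs.

- A CG is an LCG iff each of its arrows covers an arrow of a complex (Volf and Studený 1999).
- Any two LCGs are connected by a sequence of LCGs in which each step adds or removes one edge or the two arrows of a complex (Peña 2007, Theorem 1).

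Let $\mathcal L$ be the set of LCGs on $V$. For an MC over $\mathcal L$ with the uniform stationary distribution, $t_{mix}(\epsilon)$ is the least number of transitions after which the total variation distance to uniformity is at most $\epsilon$ for every initial state. Let $t_{mix}=t_{mix}(1/4)$. If the MC is irreducible and reversible with absolute spectral gap $\gamma$, then (Levin and Peres 2017, Chapter 12)
$$t_{mix}(\epsilon)\le\lceil\gamma^{-1}\ln(|\mathcal L|/\epsilon)\rceil.\tag{1}$$
An MC is *$k$-local* if each transition adds, removes or changes the edge between at most $k$ pairs of nodes. Finally, let
$$\beta_k=2^{-(n-1)}\sum_{j=0}^k\binom{n-1}{j}.$$
All constants hidden in $O(\cdot)$ are absolute.

## 3 A RAPIDLY MIXING MC OVER LCGS

Peña's MC picks uniformly one of seven modifications: do nothing, add or remove a line, add or remove an arrow, and add or remove two arrows with distinct non-adjacent tails, neither tail being a head. The at most four nodes involved are drawn uniformly and independently, and the result is accepted if it is an LCG. The transition matrix is symmetric (Peña 2007).

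Let $G^x$ be $G$ without the lines at $x$ and the arrows into $x$. Let $B$ be a set containing neither $x$ nor a child of $x$, and let $z$ be any node. Form $G^x[B,z]$ from $G^x$ by adding $u-x$ for each $u\in B$ in the component of $z$ in $G^x$, and $u\to x$ for every other $u\in B$. Taking $z=x$ adds only arrows.

For $0\le k<n$, the MC $M_k$ acts on the current LCG $G$ as follows.

- With probability $7/8$, it performs a transition of Peña's MC.
- With probability $1/8$, it tries to *rewire a node*:
  - Draw four nodes $x,y,z,w$ uniformly and independently, and let $B=bd_G(x)$.
  - Let $B'=B$ if $y$ is $x$ or a child of $x$. Otherwise, let $B'=B\triangle\{y\}$.
  - Move to $H=G^x[B',w]$ if $|B\cup B'|\le k$, $G=G^x[B,z]$, and $H$ is an LCG. Otherwise, remain at $G$.

If $(x,y,z,w)$ takes $G$ to $H\ne G$, then $(x,y,w,z)$ takes $H$ to $G$. Thus $M_k$ has a symmetric transition matrix and the uniform stationary distribution. It is $\max(k,2)$-local, and each transition takes polynomial time.

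### 3.1 RESULTS

**Theorem 1** *There is an absolute constant $c$ such that, for all $n\ge2$, $0\le k<n$ and $0<\epsilon\le1/4$, the MC $M_k$ satisfies*
$$t_{mix}(\epsilon)\le n^c\,\beta_k^{-1}\ln(1/\epsilon).$$
*The bound for $k=0$ also holds for Peña's MC.*

Since $\beta_{\lfloor n/2\rfloor}\ge1/2$, the MC $M_{\lfloor n/2\rfloor}$ mixes in polynomial time. Consider any property of CG models that can be tested on the LCG in polynomial time. By Hoeffding's inequality, independent runs of this MC estimate the fraction of models with the property, within additive error $\epsilon$ and with probability $1-\delta$, in time polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$.

## 4 A BOTTLENECK FOR LOCAL MCS

Let $\mathcal A\subseteq\mathcal L$ be the set of connected UGs. Let $\mathcal A'$ consist of those that can be disconnected by removing at most $k$ lines. A CG with a single component has no arrows, so a $k$-local MC can leave $\mathcal A$ only from $\mathcal A'$. We show that, for large $n$ and all $k$,
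$$|\mathcal A|\le|\mathcal L|/2\qquad\text{and}\qquad|\mathcal A'|\le3n\beta_k|\mathcal A|.\tag{2}$$

For each node $x$, fix two other nodes $a,b$. Take any UG on $V\setminus\{x\}$ in which $a,b$ are non-adjacent, and give $x$ any parent set containing them. Each arrow belongs to a complex or covers $a\to x$, so this is an LCG. We obtain $n2^{\binom n2-3}$ LCGs that are not UGs, which proves the first inequality for $n\ge8$.

The second inequality is trivial if $k>(n-1)/2$, so assume otherwise. Let $p(m,j)=2^{-m}\binom mj$. For $j\le k$, the ratio
$$\frac{p(m,j)}{p(m-1,j)}=\frac{m}{2(m-j)}$$
is at most $1$ if $m\ge n$, and at most $3/4$ if $m\ge3n/2$. Moreover, $i(n-i)-3n/2\ge in/8$ whenever $2\le i\le n/2$ and $n\ge16$. A union bound over the smaller side of a cut shows that the fraction of UGs having a cut with at most $k$ lines is at most
$$n\beta_k+\beta_k\sum_{i\ge2}n^i(3/4)^{in/8}\le(n+1)\beta_k$$
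for large $n$. At least half of all UGs are connected, because the complement of a disconnected UG is connected. This proves (2).

### 4.1 RESULTS

**Theorem 2** *For all sufficiently large $n$ and all $k$, every $k$-local MC over $\mathcal L$ with the uniform stationary distribution, reversible or not, satisfies $t_{mix}\ge1/(12n\beta_k)$.*

**Proof:** We use the standard bottleneck argument. Start from the uniform distribution on $\mathcal A$. The transition matrix is doubly stochastic, so no state ever has probability above $1/|\mathcal A|$. By (2), the probability of leaving $\mathcal A$ within $s$ transitions is at most $3n\beta_ks$. For $s=t_{mix}$, this probability is at least $1/2-1/4$. □

**Corollary 1** *For large $n$, the following hold for MCs over $\mathcal L$ with the uniform stationary distribution.*

1. *For $2\le k<n$, the optimal $t_{mix}$ among $k$-local MCs is $n^{\pm O(1)}/\beta_k$, and $M_k$ attains it up to a polynomial factor.*
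2. *Peña's MC satisfies $2^n/(12n^3)\le t_{mix}\le n^{O(1)}2^n$.*
3. *There are $k(n)$-local MCs with polynomial $t_{mix}$ iff $k(n)\ge n/2-O(\sqrt{n\log n})$.*

**Proof:** Combine Theorems 1 and 2. For the second claim, Peña's MC is 2-local and $\beta_2\le n^22^{-n}$. For the third, write $k=(n-1)/2-d$. If $d\ge0$, the standard binomial estimates give $n^{-1}2^{-4d^2/(n-1)}\le\beta_k\le e^{-2d^2/(n-1)}$. If $d<0$, then $\beta_k\ge1/2$. □

## 5 DISCUSSION

The modifications in (Peña 2007) connect the space of LCGs, but they can separate a node from a large component only after removing almost all its lines. Our bounds show that, up to polynomial factors, this accounts for the whole mixing time. Allowing the lines at one node to be reoriented together removes the obstacle.

The results have two limitations. First, our proof gives a large constant $c$, so it does not supply practical run lengths. Second, Theorem 2 concerns large $n$ and the worst initial state. It does not imply that the estimates in (Peña 2007), obtained from the empty graph for at most 13 nodes, are inaccurate. We leave open the best value of $c$ and the analogous questions for essential graphs.

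## APPENDIX

We first bound the spectral gap when rewiring is unrestricted. We dismantle an arbitrary LCG from its last node to its first, while growing a random CG below what remains. Two non-adjacent nodes between the two parts ensure that every intermediate graph is an LCG. We then simulate large rewirings by small ones. The general techniques are those of canonical paths (Jerrum and Sinclair 1989) and comparison of MCs (Diaconis and Saloff-Coste 1993).

### A.1 BUILDING LCGS

A *witness* of a node set $P$ in a CG is a pair $(a,b)$ of distinct non-adjacent nodes of $P$ such that $b$ has no child in $P$. We call $P$ *good* if it is empty or has a witness, and *bad* otherwise. This depends only on the subgraph induced by $P$. A witness survives the removal of edges, and the removal of other nodes from $P$.

Suppose that $P$ is bad, and let $P^\circ\neq\emptyset$ be the set of its nodes with no child in $P$. Each $b\in P^\circ$ is adjacent to all other nodes of $P$, so the nodes of $P^\circ$ are pairwise neighbors. Moreover, every $a\in P\setminus P^\circ$ is a parent of every $b\in P^\circ$. Otherwise $a-b$, and a child of $a$ in $P$, being a parent or neighbor of $b$, would close a directed cycle.

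Lemma 1 reformulates the characterization of LCGs by feasible merging of components, and Lemma 2 uses a special case of that operation (Studený et al. 2009). We include direct proofs.

**Lemma 1** *A CG is an LCG iff the parent set of each component is good.*

**Proof:** Let $L$ be a component with parent set $P\ne\emptyset$. Any two non-adjacent nodes of $P$ are the ends of a complex through $L$, obtained from a shortest path in $L$ between their sets of children.

Suppose that $(a,b)$ is a witness of $P$, and let $u\to w$ enter $L$. If $u\ne b$ is not adjacent to $b$, then $u\to w$ covers the arrow from $u$ in a complex through $L$ with ends $u,b$. Otherwise, $b$ is a descendant of $u$, and $u\to w$ covers the arrow from $b$ in a complex through $L$ with ends $a,b$.

Suppose that $P$ is bad, and let $b\to w$ enter $L$ with $b\in P^\circ$. Consider any descending route from $b$ to $w$. Its last arrow $p\to q$ enters $L$, so $p\in P\subseteq\{b\}\cup bd(b)$. Any earlier arrow would therefore lie on a directed cycle. Thus $p\to q$ is the only arrow of the route, and $p$ is in the component of $b$, whence $p\in P^\circ$. Since $p$ is adjacent to all other nodes of $P$, the arrow $p\to q$ is in no complex. So $b\to w$ covers no arrow of a complex. □

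Given an LCG $T$, a set $A$ of its nodes and a new node $x$, define $T\oplus_Ax$ as follows. If $A$ is good, add arrows from $A$ to $x$. If $A$ is bad, add lines between $A^\circ$ and $x$, and arrows from $A\setminus A^\circ$ to $x$. We call $A$ the *attachment* of $x$, and sometimes omit it from the notation. The edges at $x$ depend only on $T[A]$. The node $x$ has no children, and its neighbors lie in one component of $T$.

**Lemma 2** *$T\oplus_Ax$ is an LCG.*

**Proof:** If $A$ is good, then $\{x\}$ is a new childless component with a good parent set. If $A$ is bad, then $x$ joins the component containing $A^\circ$ without changing its parent set. In both cases we obtain a CG in which the old parent sets and their induced subgraphs are unchanged. Apply Lemma 1. □

**Lemma 3** *Let $H$ consist of an LCG $U$, a CG $R$ on a disjoint node set, and some arrows from $U$ to $R$. Then $H$ is an LCG provided that*

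*(a) for all distinct nodes $b,w$ of $R$, some node of $U$ is a parent of $w$ but not of $b$, and*

*(b) every source of $R$ has a good parent set in $H$.*

**Proof:** $H$ is a CG whose components are those of $U$ and $R$. By Lemma 1, it remains to consider a component $L$ of $R$ whose parent set $P$ in $H$ meets $R$. Choose a node $b$ of $P$ in $R$ with no child in $P$, and any $w\in L$. The node $a$ given by (a) is in $P$ and is not adjacent to $b$. So $(a,b)$ is a witness. □

### A.2 LINKS AND CUBES

Two distinct LCGs $G,H$ are *linked* if one of the following holds:

- (L1) One is obtained from the other by removing one edge or the two arrows of a complex.
- (L2) For some node $x$, $G^x=H^x$ is an LCG, $|bd_G(x)\triangle bd_H(x)|\le1$, and in each of $G$ and $H$ the neighbors of $x$ lie in a single component of $G^x$.

Links of type (L1) are transitions of Peña's MC. In (L2), no component of $G^x$ contains both a parent and a neighbor of $x$, as this would give a directed cycle. So both graphs have the form $G^x[B,z]$, and the link is a transition of $M_k$ whenever $|bd_G(x)\cup bd_H(x)|\le k$. Each LCG has $O(n^4)$ links.

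For $f:\mathcal L\to\mathbb R$ with mean $\bar f$, let $\mathcal E(f)$ be the sum of $(f(G)-f(H))^2$ over all unordered linked pairs. Let $\Phi_n$ be the least number such that
$$\sum_{G\in\mathcal L}(f(G)-\bar f)^2\le\Phi_n\,\mathcal E(f)\quad\text{for all }f.$$
Peña's theorem implies that $\Phi_n$ is finite. Our main task is to prove the following.

**Proposition 1** $\Phi_n\le n^{O(1)}$.

A *cube* is specified by an LCG $T$ (the *top*), two *buffer* nodes $x,y$, a CG $R$ (the *bottom*), and arrows from $T$ to $R$ that satisfy condition (a) of Lemma 3. The three parts partition $V$. The members of the cube are obtained by:

- forming $T\oplus_Ax\oplus_By$ for arbitrary sets $A,B$ of nodes of $T$;
- adding $R$ and the specified arrows;
- adding all arrows from $x,y$ to $src(R)$, and arbitrary arrows from $x,y$ to the rest of $R$.

When $R$ is empty, we also allow fewer than two buffer nodes.

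Every member is an LCG by Lemmas 2 and 3, with $(y,x)$ as the witness in (b). The members are indexed by the vertices of a hypercube. Changing an attachment by one node is a link of type (L2), and changing an optional arrow is a link of type (L1). A cube is determined by any member together with the buffer nodes, because the nodes of $R$ are the descendants of the children of $x$. Hence each LCG lies in at most $(n+1)^2$ cubes.

### A.3 A RANDOM CG

Let $N_m$ be the number of CGs on $m$ labelled nodes, with $N_0=1$. The next lemma uses decomposition by sources, a standard device for counting DAGs and CGs (Robinson 1973, Steinsky 2003).

**Lemma 4** *(a) If $t+m=n$, then $\binom nt2^{tm}N_tN_m\le2nN_n$.*

*(b) There are at most $4^jN_m/j!$ pairs $(R,J)$ such that $R$ is a CG on $m$ given nodes and $J$ is a union of sources of $R$ with $|J|=j$.*

**Proof:** If a CG $R$ has several sources, then complementing the UG $R[src(R)]$ gives a CG with one source. This map is injective. So at least half of the CGs on a non-empty node set have exactly one source.

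For (a), assume $m\ge1$, the other case being trivial. Choose $t$ nodes, a CG on them, a CG with one source on the other nodes, and any arrows from the first CG to the second. The resulting CG and any node of that source determine all the choices, since the second part consists of the descendants of that node.

For (b), choose one of $m\ge2$ nodes, a CG with one source on the others, and a set of children for the chosen node that meets this source. The chosen node is the only source of the result. Hence $N_m\ge m2^{m-1}N_{m-1}/4$, which also holds for $m=1$. The number of pairs is at most $\binom mj2^{\binom j2+j(m-j)}N_{m-j}$. Applying the preceding inequality $j$ times gives (b). □

An order of the nodes of a CG is *admissible* if each component is listed consecutively, all arrows point forwards, and every node but the first of its component has an earlier neighbor. Let $o(H)\ge1$ be the number of admissible orders of $H$. We call $H$ *sorted* if $1,\dots,n$ is admissible. For a permutation $\sigma$, let $\sigma H$ be $H$ with each node $i$ renamed $\sigma(i)$. We use the following observation repeatedly.

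> (∗) Let $S$ be a non-empty initial segment of an admissible order of $H$. Write the component of its last node as $C\cup J$, with $C\subseteq S$ and $J\subseteq V\setminus S$. Then $C$ is a component of $H[S]$, and $J$ is a union of sources of $H[V\setminus S]$. An edge between $S$ and $V\setminus S$ is a line if it joins $C$ to $J$, and an arrow out of $S$ otherwise. So $H$ is determined by $H[S]$, $C$, $H[V\setminus S]$, $J$ and the adjacencies between $S$ and $V\setminus S$.

Until the end of Section A.5, let $n$ be large and $r=\lceil6\log_2n\rceil$. Draw a uniform CG on $V$ and a uniform admissible order of it, and rename each node by its position. The result $D$ is sorted, and each sorted CG $D$ has probability $n!/(N_no(D))$. Independently, draw independent uniform subsets $K_j\subseteq[r]$ for $r<j\le n$, called *keys*.

**Lemma 5** *With probability at least $1/2$, both of the following hold:*

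*(E1) $|src(D[V\setminus[t]])|\le r$ for all $1\le t<n$.*

*(E2) $|K_w\setminus K_b|\ge2$ for all distinct $b,w>r$.*

**Proof:** Let $m=n-t$. By (∗) and Lemma 4, the probability that $|src(D[V\setminus[t]])|=j$ is at most
$$\frac1{N_n}\binom nt\,nN_t\,2^{tm}\,2^j\,\frac{4^jN_m}{j!}\le\frac{2n^28^j}{j!}.$$
The sum over $t$ and $j>r$ tends to zero. So does the probability that (E2) fails, which is at most $n^2(1+r/3)(3/4)^r$. □

From now on, $(D,K)$ is conditioned on (E1) and (E2). Define a UG $\Gamma$ as follows. For $i<j$ with $j>r$, the nodes $i,j$ are adjacent in $\Gamma$ iff either $i\in K_j$, or $i>r$ and $i,j$ are adjacent in $D$. There are no edges within $[r]$.

Let $\mu$ be the following measure on tuples $(\sigma,G,D,K)$. Each pair of a permutation $\sigma$ and a sorted LCG $G$ has weight $1/o(G)$, and $(D,K)$ is drawn independently. Then
$$\mu(\sigma G=H)=1\quad\text{for every }H\in\mathcal L.\tag{3}$$
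Moreover, $\mu$ is invariant under $\sigma\mapsto\sigma\pi$ for every fixed permutation $\pi$.

An LCG $Y$ that depends on $(G,D,K)$ is *light* if $\mu(\sigma Y=H)\le n^{O(1)}$ for every $H$. If $Y$ is light and each value of $\sigma Y'$ is compatible with only $n^{O(1)}$ values of $\sigma Y$, then $Y'$ is light. In particular, this applies if $Y'$ is always within $O(1)$ links of $Y$.

### A.4 DISMANTLING AN LCG

Fix a witness for each non-empty parent set of a component of $G$. For $t\in[n]$, let $L$ be the component of $t$ and let $c_t$ be its first node. Let $G_t$ be $G[[t]]$ with the arrows $a\to c_t$ and $b\to c_t$ added if missing, where $(a,b)$ is the witness for $L$. Nothing is added if $L$ is a source. The set $L\cap[t]$ is connected by lines and keeps its witness, so $G_t$ is an LCG by Lemma 1.

Let $t\ge2$. If $t\ne c_t$, then $G_t-t=G_{t-1}$. Otherwise, $G_t-t=G[[t-1]]$ is an LCG, and $G_{t-1}$ results from adding at most two arrows into $c_{t-1}$. Each addition is a link, since it changes neither the parent set of a component nor the subgraph that this set induces. Likewise, $G_n$ is within two links of $G$.

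For $r-1\le t\le n$, let $Q_t$ be the cube with top $G_t$, buffer nodes $t+1$ and $t+2$, bottom $R_t=D[V\setminus[t+2]]$, and arrows from $[t]$ to $R_t$ along the edges of $\Gamma$. Nodes exceeding $n$ are omitted. By (E2), condition (a) of Lemma 3 holds using only the nodes in $[r-1]$.

For $t\ge r$, let $Z_t$ be the member of $Q_t$ whose attachments and optional arrows agree with $\Gamma$. By (∗), every edge of $D$ between a buffer node and a node of $R_t$ outside $src(R_t)$ is an arrow out of the buffer node. So $Z_t$ and $D$ agree on these pairs.

**Lemma 6** *$Z_t$ is light for $r\le t\le n$.*

**Proof:** Let $m=n-t$, $S=\sigma([t])$, $T=(\sigma G)[S]$ and $R=(\sigma D)[V\setminus S]$. Let $I$ be the set of edges of $\sigma\Gamma$ between $S$ and $V\setminus S$.

The graph $\sigma Z_t$ and its buffer nodes determine $S$ and $I$. They determine $T$ up to two arrows. They also determine $R$ except on the pair of buffer nodes and the pairs between these and $\sigma(src(R_t))$, which are at most $2r+1$ pairs. So each value of $\sigma Z_t$ is compatible with $n^{O(1)}$ values of $(S,T,R,I)$. It suffices to bound the measure of one such value, and by (E1) we may assume $|src(R)|\le r$.

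By (3), (∗) and Lemma 4(b), the prescribed $(S,T)$ has measure at most
$$n\,e^4\,2^{tm}N_m.\tag{4}$$
Now condition on $G$ and on $\alpha=(\sigma(1),\dots,\sigma(t))$, which determine $(S,T)$. The rest of $\sigma$ is uniform and independent of $(D,K)$. At the cost of a factor 2, drop the conditioning on (E1) and (E2). Then, for any CG $H$,
$$\Pr(\sigma D=H)=\frac{n!}{m!\,N_n}\cdot\frac{\#\{\text{admissible orders of $H$ that begin with }\alpha\}}{o(H)}.$$

Suppose that the last fraction is non-zero. Then $\alpha$ is admissible for $T'=H[S]$. Let $C$ be the component of $T'$ in which $\alpha$ ends, and let $o(T',C)$ count the admissible orders of $T'$ that end in $C$. Any of them can replace $\alpha$ in an admissible order of $H$. So the fraction is at most $1/o(T',C)$.

Consider the sum of $1/o(T',C)$ over all CGs $T'$ on $S$ for which $\alpha$ is admissible. By symmetry, it is the same for all $t!$ orders $\alpha$ of $S$. Its total over these orders is at most the number of pairs $(T',C)$, which is at most $nN_t$. Hence the sum is at most $nN_t/t!$.

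Given $R$, there are at most $2^r$ choices of $J$ in (∗). So the probability that $\sigma D$ induces $R$ on $V\setminus S$, and has prescribed adjacencies between $S$ and $V\setminus S$, is at most
$$2^rn\binom nt\frac{N_t}{N_n}\le\frac{2^{r+1}n^2}{2^{tm}N_m},\tag{5}$$
by Lemma 4(a). The same bound holds when the adjacencies are prescribed for $\sigma\Gamma$ instead. Indeed, this leaves $rm$ adjacencies of $\sigma D$ free, a factor $2^{rm}$, and prescribes $rm$ independent bits of the keys, a factor $2^{-rm}$.

The product of (4), (5) and the factor 2 is $4e^4n^32^r\le n^{O(1)}$. □

**Lemma 7** *For $r\le t\le n$, there is a sequence of $O(r)$ light LCGs that starts at $Z_t$, ends in $Q_{t-1}$, and has consecutive terms equal or linked.*

**Proof:** Write $v=t$, $x=t+1$, $y=t+2$, $c=c_{t-1}$ and $F=src(R_t)$. We perform six stages. Operations on nodes exceeding $n$ are skipped, and if $y>n$ we stop after stage 3.

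1. Remove $v$ and $c$ from the attachments of $x$ and $y$, one at a time. These are links within $Q_t$.

2. Replace the top $G_t$ by $(G_t-v)\oplus_Av$, where $A=bd_{G_t}(v)\setminus\{c\}$. The edges at $x,y$ do not change, because their attachments avoid $v$. The result is a member of a cube, and so is the graph obtained with $A=\emptyset$. In $G_t$, the node $v$ has no children, and its neighbors lie in one component of $G_t-v$. So this is a link of type (L2).

3. Add the at most two arrows that turn $G_t-v$ into $G_{t-1}$, one at a time. They point into $c$, which lies in none of the attachments of $v,x,y$. So no other edge changes, and each graph is a member of a cube. The upper part is now $G_{t-1}\oplus v\oplus x\oplus y$, with $v,x,y$ pairwise non-adjacent.

4. Add the missing arrows from $v$ to $F$, and then remove the arrows from $y$ to $F$, one at a time. Lemma 3 applies throughout, first with the witness $(y,x)$ and then with $(v,x)$.

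5. View $y$ as attached to $G_{t-1}\oplus v\oplus x$. Return $c$ to its attachment if stage 1 removed it, then insert $v$, and then $x$. Every attachment of $y$, including $\emptyset$, gives an LCG by Lemmas 2 and 3. Indeed, $(v,x)$ remains a witness in (b), because $y$ has no child in $F$. So these are links of type (L2). The final attachment has the witness $(v,x)$, so $y$ now has no neighbors.

6. Add the edges of $D$ between $y$ and $F$, one at a time. Here we apply Lemma 3 with $U=G_{t-1}\oplus v\oplus x$. The lower part contains $R_t$ and is a subgraph of $R_{t-1}$. So it is a CG whose sources lie in $F\cup\{y\}$, and (b) holds with the witness $(v,x)$. Condition (a) holds because the arrows from $[r-1]$ to the lower part agree with the keys.

The final graph belongs to $Q_{t-1}$, with buffer nodes $v,x$.

It remains to prove lightness. Stages 1, 2, 3 and 5 use $O(1)$ links in total. Stages 4 and 6 alter only the at most $2r$ pairs between $\{v,y\}$ and $F$. Any graph in these two stages, together with $x$ and $y$, determines $F$, because the nodes of $R_t$ are the descendants of the children of $x$, other than $y$. This remains true after renaming by $\sigma$. Hence such a graph is compatible with at most $n^34^{2r}$ values of the first graph of its stage. Pad each stage with repetitions to a fixed length. Lightness then follows from Lemma 6, with one polynomial factor per stage. □

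### A.5 PROOF OF PROPOSITION 1

Fix $f$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. We use two estimates. First, if $Y$ is light and $Y'$ is always equal or linked to $Y$, then summing over the values of $\sigma Y$ gives
$$\|f(\sigma Y)-f(\sigma Y')\|^2\le n^{O(1)}\mathcal E(f).\tag{6}$$

Second, consider a family of subsets of $\mathcal L$ that covers each LCG at most $(n+1)^2$ times. Suppose that on each of these sets, the sum of squared deviations of $f$ from its mean is at most $\lambda$ times the part of $\mathcal E(f)$ due to links inside the set. Let $Y$ be light, and let $\mathcal B$ be a set of the family that depends on $(\sigma,G,D,K)$ and contains $\sigma Y$. Writing $\bar f_{\mathcal B}$ for the mean of $f$ on $\mathcal B$, and summing over the values of $(\mathcal B,\sigma Y)$, we get
$$\|f(\sigma Y)-\bar f_{\mathcal B}\|^2\le n^{O(1)}\lambda\,\mathcal E(f).\tag{7}$$
Cubes form such a family with $\lambda=1/2$, since the Laplacian of a hypercube has spectral gap 2.

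*Dismantling $G$.* Let $q_t$ be the mean of $f$ on $\sigma Q_t$. Apply (7) at both ends of the sequence in Lemma 7, and (6) along it. This gives $\|q_t-q_{t-1}\|\le n^{O(1)}\sqrt{\mathcal E(f)}$ for $r\le t\le n$. Moreover, $G$ is light by (3), and it is within two links of the only member of $Q_n$. By the triangle inequality,
$$\|f(\sigma G)-q_t\|\le n^{O(1)}\sqrt{\mathcal E(f)}\qquad(r-1\le t\le n).\tag{8}$$

*Forgetting the first $r$ nodes.* Let $Y\in Q_r$ be $Z_r$ with both attachments emptied. It is light, because $\sigma Y$ and its buffer nodes determine $\sigma Z_r$ up to $4^r$ choices. Let $\mathcal B(D,K)$ consist of the graphs obtained from $Y$ by replacing its top with an arbitrary LCG on $[r]$. This set does not depend on $G$.

All its members are LCGs, as they belong to cubes. Linked tops give linked members, because all edges between the top and the other nodes are arrows out of the top. Also, $\sigma\mathcal B(D,K)$ is determined by any member and the buffer nodes. So (7) applies with $\lambda=\Phi_r$.

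Let $p$ be the mean of $f$ on $\sigma\mathcal B(D,K)$. Comparing both $p$ and $q_r$ with $f(\sigma Y)$, and using (8), we obtain
$$\|f(\sigma G)-p\|\le\Delta,\qquad\text{where }\Delta=n^{O(1)}\sqrt{(1+\Phi_r)\mathcal E(f)}.$$
We take $\Delta$ at least as large as the bound in (8). Let $\varphi(\sigma)$ be the expectation of $p$ over $(D,K)$. By Jensen's inequality,
$$\|f(\sigma G)-\varphi(\sigma)\|\le\Delta.\tag{9}$$

*Forgetting the order.* Let $\tau_i$ transpose $i$ and $i+1$. If $i<r$, then applying $\tau_i$ to $\mathcal B(D,K)$ amounts to applying it to all keys. This preserves the law of $(D,K)$, so $\varphi(\sigma\tau_i)=\varphi(\sigma)$.

If $r\le i<n$, then $\tau_i$ exchanges the buffer nodes of $Q_{i-1}$, and so maps this cube to itself. Thus $q_{i-1}$ is invariant under $\sigma\mapsto\sigma\tau_i$. By (8) and (9), $\|\varphi(\sigma)-q_{i-1}\|\le2\Delta$. The invariance of $\mu$ then gives $\|\varphi(\sigma)-\varphi(\sigma\tau_i)\|\le4\Delta$.

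Every permutation $\pi$ is a product of at most $n^2$ of the $\tau_i$. Hence $\|\varphi(\sigma)-\varphi(\sigma\pi)\|\le4n^2\Delta$. Averaging over $\pi$ gives $\|\varphi(\sigma)-\bar\varphi\|\le4n^2\Delta$, where $\bar\varphi$ is the mean of $\varphi$. By (3) and (9),
$$\sum_{H\in\mathcal L}(f(H)-\bar f)^2\le\|f(\sigma G)-\bar\varphi\|^2\le(4n^2+1)^2\Delta^2.$$

*Induction on $n$.* We have shown that $1+\Phi_n\le n^a(1+\Phi_r)$ for a constant $a$ and all large $n$. Choose $n_0$ so that this inequality, $r<n$ and $r^{a+1}\le n$ all hold for $n\ge n_0$. Since every $\Phi_n$ is finite, there is a constant $b$ with $1+\Phi_n\le bn^{a+1}$ for $n<n_0$. For $n\ge n_0$, induction gives $1+\Phi_n\le n^abr^{a+1}\le bn^{a+1}$. □

### A.6 PROOF OF THEOREM 1

Let $\mathcal E_k(f)$ be the sum of $(f(G)-f(H))^2$ over the unordered pairs between which $M_k$ can move in one transition. We show that
$$\mathcal E(f)\le n^{O(1)}\beta_k^{-1}\mathcal E_k(f).\tag{10}$$
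Links of type (L1) are already transitions. Consider a link $G,H$ of type (L2) at a node $x$. We replace it by a random path of transitions.

*The path.* Define a set $C_G\subseteq bd_G(x)$ of at most three nodes as follows. Include one neighbor of $x$, if there is any. If the component of $x$ has parents, choose a witness of its parent set, and include those nodes of the witness that are parents of $x$.

Removing any edges between $x$ and $bd_G(x)\setminus C_G$ preserves the components, because the neighbors of $x$ lie in one component of $G^x$. It also preserves a witness for every component with parents. So the result is an LCG. Define $C_H$ likewise, and let
$$C=C_G\cup C_H\cup(bd_G(x)\triangle bd_H(x)),\qquad B=bd_G(x)\setminus C=bd_H(x)\setminus C.$$
Then $|C|\le7$. For $B'\subseteq B$, let $G_{B'}$ and $H_{B'}$ be the LCGs obtained from $G$ and $H$ by removing the edges between $x$ and $B\setminus B'$.

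Let $\ell=\max(k-7,0)$. Starting at $G$, remove edges between $x$ and $B$ in uniformly random order, until the remaining set $B'$ has size $\min(|B|,\ell)$. Cross from $G_{B'}$ to $H_{B'}$. Then restore the edges of $H$ in the reverse order.

If $k\ge7$, the crossing takes at most one rewiring. If $k<7$, then $B'=\emptyset$, and we cross through $G^x$ using $O(1)$ links of type (L1):

1. Remove the edges between $x$ and $C\setminus C_G$, one at a time.
2. Remove the remaining arrows into $x$ together. There are at most two, and if there are two they form a complex. The result is an LCG, since the component of $x$ now has the parent set of a component of $G^x$, and the other components keep their witnesses.
3. Remove the remaining line at $x$, if any. We have reached $G^x=H^x$.
4. Perform the same steps for $H$ in reverse.

*The congestion.* We bound the expected number of visits to a fixed LCG $W$, summed over all links. Each visit is to some $G_{B'}$ or $H_{B'}$, or occurs while crossing between them. The three graphs $W$, $G_{B'}$ and $H_{B'}$ have the form $W^x[\,\cdot\,,\,\cdot\,]$, and their boundaries at $x$ equal $B'$ outside $C$. So $W$ is compatible with only $n^{O(1)}$ tuples $(x,C,B',G_{B'},H_{B'})$.

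Fix such a tuple and let $j=|B'|$. The set $B$ then determines $G$ and $H$, because a restored edge is a line iff its other end lies in the component of $x$. If $j<\ell$, then $B=B'$, so at most one link contributes. If $j\ge\ell$, a set $B$ of size $d$ is reduced to $B'$ with probability $1/\binom dj$. So the total contribution is $O(1)$ times
$$\sum_{d=j}^{n-1}\frac{\binom{n-1-j}{d-j}}{\binom dj}=\sum_{d=j}^{n-1}\frac{\binom{n-1}{d}}{\binom{n-1}{j}}.$$
For $j\ge(n-1)/2$, this is at most $n$. For smaller $j$, it is at most $2^{n-1}/\binom{n-1}j\le n/\beta_j\le n/\beta_\ell$. Since $\beta_{i+1}\le n\beta_i$ for all $i\ge0$, both bounds are at most $n^8/\beta_k$.

Thus every transition is used at most $n^{O(1)}/\beta_k$ times in expectation. All paths have length $O(n)$, so the Cauchy–Schwarz inequality along each path gives (10).

*The mixing time.* Every possible transition of $M_k$ has probability at least $1/(8n^4)$. By Proposition 1 and (10), the spectral gap of $M_k$ is at least $\beta_k/n^{O(1)}$. The MC stays in place with probability at least $1/8$, so all its eigenvalues are at least $-3/4$. Since $|\mathcal L|\le4^{\binom n2}$, inequality (1) gives the theorem for $M_k$. Finally, Peña's MC has the same possible transitions as $M_0$ and satisfies the same two probability bounds. So the argument for $k=0$ applies to it as well. □
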